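\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newenvironment{problem}{\par\noindent\textbf{Problem.}\ }{\par}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill\rule{1.5mm}{1.5mm}\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Hm}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Safety Under Private State Uncertainty:\\ When Agents Can Agree Through the Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust Control Barrier Functions protect against state estimation errors by relying on the continuity of the controller. Many safety problems instead require a discontinuous joint decision, such as the side on which to pass an obstacle, from agents that each hold a different estimate. This paper studies when such agents can remain safe without a communication link. We consider control affine systems with bounded, convex and symmetric input and disturbance sets, and deterministic agents that share a model and a clock. An agent is called audible if the disturbance cannot cancel its input. Suppose that some agent is audible at every state where the inputs have an effect. We prove that every specification that a central controller with exact state information enforces robustly, within a compact set, is then enforced by the agents under small private errors. Their safety filters need no bound on the error, and up to an explicit threshold the safe set inflates at most linearly in it. If instead the disturbance can cancel any $q$ agents at every state, then arbitrarily small private errors force the closed loop to behave continuously along any Lipschitz $q$-parameter family of initial states, whatever memory the agents have. For agents pushing a common load this gives an exact answer: private errors can destroy robust safety if and only if the disturbance is at least as strong as each agent and weaker than the team.
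\end{abstract}

\end{frontmatter}

\section{Introduction}

A safety filter acts on an estimate of the state, while the constraint it must enforce concerns the true state. For Control Barrier Functions (CBFs) \cite{cbf}, this gap has been addressed by tightening the CBF inequality with a known error bound \cite{mrcbf}, by enforcing it over the whole uncertainty set \cite{duality}, and by constructions that preserve feasibility \cite{recursive,backup}. The Robust CBFs (R-CBFs) of Nanayakkara, Ames and Tabuada \cite{rcbf} need no error bound at the design stage. A single controller keeps the safe set invariant for small errors, and an inflated set invariant for somewhat larger ones.

The argument in \cite{rcbf} rests on continuity: a small estimation error causes a small actuation error. Continuous safe controllers, however, face topological obstructions \cite{desa}. A vehicle approaching an obstacle must pass on the left or on the right. For a single decision maker the remedy is known. Memoryless discontinuous feedback is fragile under measurement errors \cite{ledyaev}, but sampling \cite{krasovskii,clocks} or hysteresis \cite{sanfelice} restores robustness.

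This remedy does not carry over when the input is shared among several agents, each with its own estimate. Near the switching surface, one agent may commit to the left while another commits to the right, however small their errors are. We call this situation \emph{private} state uncertainty. Two lines of earlier work bear on it.

The first designs decentralized safety filters. The CBF constraint may be divided among the agents \cite{wang}, each agent may compute inputs for the whole team and apply its own part \cite{jankovic}, or contingency plans may be confined to sets that neighbors can reconstruct from exact states \cite{studt}. These are sufficient conditions. They do not tell us which specifications can be enforced from private estimates.

The second concerns information and agreement. Controllers can signal to each other through the plant \cite{wits68,kobayashi}, and error-free signaling requires two inputs whose outputs cannot be confused \cite{shannon}. On the other hand, exact coordination is impossible over unreliable links \cite{halpern,santoro}, and the limits of agreement under faults are topological \cite{chaudhuri}. We borrow from all of these ideas. In a safety problem, though, a signal uses the same bounded input that is needed to stay safe. It must also be told apart from the unknown motion of the other agents, at a noise level that nobody knows.

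The main contributions of this paper are organized around one property. We call an agent \emph{audible} if the disturbance cannot cancel its input. For deterministic agents with a common model and clock, and for bounded symmetric convex input and disturbance sets, we show the following. 1) If some agent is audible wherever the inputs have an effect, then robust safety in a compact set is achievable from private estimates exactly when it is achievable centrally from the true state (Theorem \ref{thm:equiv}). The hypothesis always holds in the absence of disturbances. 2) The filters achieving this do not use the error bound. From initial states with a positive safety margin, they keep the state in the safe set for small errors, and in a linearly inflated set up to a second threshold (Theorem \ref{thm:main}). No smooth barrier function is needed. 3) If the disturbance can cancel any $q$ agents at every state, then no causal controllers can split a Lipschitz $q$-parameter family of initial states (Theorem \ref{thm:mask}). 4) For agents pushing a common load, we determine exactly the disturbance levels at which private errors can destroy robust safety (Theorem \ref{thm:window}).

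The paper is organized as follows. Section \ref{sct:prelims} fixes the model and the barrier functions that we use. Section \ref{sct:main} contains the filter, its guarantees and the impossibility result. Section \ref{sct:comparison} compares these with R-CBFs and treats the common load.

\section{Preliminaries and Background} \label{sct:prelims}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm, $\dist(x,R)$ for the distance from a point to a set, and $\Hm^s$ for the $s$-dimensional Hausdorff measure. A set $\U$ is symmetric if $\U=-\U$. All signals are measurable. Given $h:\R^n\to\R$, we let $S=\{h\ge0\}$ and $S_\xi=\{h\ge-\xi\}$.

\subsection{Background}

We consider a system driven by $N$ agents:
\begin{equation}
\dot x=F(x,u,d)=f(x)+\sum_{i=1}^N g_i(x)u_i+p(x)d,
\label{eq:sys}
\end{equation}
where $x\in\R^n$ is the joint state, $u_i\in\U_i$ is the input of agent $i$, and $d\in\D$ is a disturbance. The sets $\U_i$ and $\D$ are nonempty, compact, convex and symmetric, and $\D=\{0\}$ is allowed. We put $g=[g_1\,\cdots\,g_N]$ and $\U=\U_1\times\dots\times\U_N$.

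The maps $f,g,p$ are bounded and Lipschitz continuous. We fix $M,L>0$ such that $\Vert F\Vert\le M$ and every $F(\cdot,u,d)$ is $L$-Lipschitz. When only a bounded region matters, locally Lipschitz data are brought to this form by composing them with the projection onto a large ball.

Agent $i$ has access to the time and to its own estimate $\hat x_i$, which satisfies:
\begin{equation}
\Vert \hat x_i(t)-x(t)\Vert\le\delta,\qquad \forall t\ge0.
\label{eq:err}
\end{equation}
It does not see the estimates or the inputs of the others.

\begin{definition}
A \emph{local controller} for agent $i$ is a map from signals $\hat x_i$ to $\U_i$-valued signals $u_i$ that is causal: estimates that agree on $[0,t)$ give inputs that agree on $[0,t)$. Given $N$ local controllers, an \emph{execution} is a collection of signals $x,d,\hat x_1,\dots,\hat x_N$ that, with the resulting inputs, satisfies \eqref{eq:sys} and \eqref{eq:err}.
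\end{definition}

A local controller may be discontinuous and may have unlimited memory.

A \emph{specification} consists of an open set $\Ob$ of admissible states and a nonempty compact set $X_0\subset\Ob$ of initial states. To exclude specifications that hold with no margin at all, we use the perturbed system:
\begin{equation}
\dot x=F(x,u,d)+w,\qquad \Vert w\Vert\le\varepsilon.
\label{eq:pert}
\end{equation}
A \emph{strategy} assigns a $\U$-valued signal $u$ to each $x(0)$ and each signal $(d,w)$, in such a way that $u$ on $[0,t]$ depends only on $x(0)$ and on $(d,w)$ restricted to $[0,t]$. Every well-posed causal controller with exact state information defines a strategy.

\begin{definition} \label{def:safe}
A specification is \emph{centrally safe} if there are $\varepsilon>0$, a compact set $K\subset\Ob$ and a strategy under which all solutions of \eqref{eq:pert} from $X_0$ remain in $K$. It is \emph{privately safe} if there are $\varepsilon,\delta>0$, a compact set $K\subset\Ob$ and local controllers under which all executions of \eqref{eq:pert} from $X_0$ remain in $K$.
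\end{definition}

\subsection{Control Barrier Functions}

Take $\D=\{0\}$ for the moment. An R-CBF controller \cite{rcbf} is a continuous map $k$ that satisfies:
\begin{equation}
L_fh+L_gh\,k+\alpha(h)\ge\rho(\Vert L_gh\Vert).
\label{eq:rcbf}
\end{equation}
Here $h$ is continuously differentiable with Lie derivatives $L_fh$ and $L_gh$, the function $\alpha$ is of extended class $\mathcal K_\infty$, and $\rho$ is a robustness function such as $\rho(y)=y+y^2$. We will use a weaker certificate, which does not imply the existence of a continuous controller.

\begin{definition} \label{def:mbf}
A $1$-Lipschitz function $h:\R^n\to\R$ is a \emph{Maneuver Barrier Function (MBF)}, with constants $\eta,\beta,\sigma,T>0$, if the following holds. For every $z$ in the band $B=\{-\beta\le h\le\eta\}$ there is an input $u^z:[0,T]\to\U$ such that, for all disturbances $d$, the solution of \eqref{eq:sys} from $z$ satisfies:
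\begin{equation}
h(x(t))\ge h(z)+\sigma t,\qquad \forall t\in[0,T].
\label{eq:mbf}
\end{equation}
\end{definition}

The four constants can always be decreased, so we assume $\sigma\le M$ and $T\le1/(2L)$. In particular $e^{LT}<2$. We call $u^z$ the \emph{maneuver} at $z$, and we set $u^z=0$ for $z\notin B$. No regularity of $z\mapsto u^z$ is required.

The next lemma shows that MBFs lose no generality. Its proof is the extremal shift argument of Krasovskii and Subbotin \cite{krasovskii}.

\begin{lemma} \label{lem:converse}
If a specification is centrally safe, then there is an MBF $h$ such that $X_0\subset\{h>0\}$ and $S_\beta$ is a compact subset of $\Ob$.
\end{lemma}

\begin{proof}
Let $R\subset K$ be the closure of the set of states reached under the strategy. It has the following property.

(V) For every $y\in R$ and all constants $d\in\D$ and $\Vert w\Vert\le\varepsilon$, some input keeps the solution of \eqref{eq:pert} from $y$ in $R$.

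For a state $y$ that is reached, continue the signal $(d,w)$ that leads to $y$ by the given constants. For a limit of such states, pass to a weak$^*$ limit of the inputs. This is allowed since $\U$ is compact and convex and $F$ is affine in $u$.

Choose $0<r\le\varepsilon/(12L)$ with $\{\dist(\cdot,R)\le3r\}\subset\Ob$. Let $h=2r-\dist(\cdot,R)$ and $\eta=\beta=r$. Given $z\in B$, let $y\in R$ be a nearest point and $\nu=(z-y)/\Vert z-y\Vert$. Note that $r\le\Vert z-y\Vert\le3r$.

Apply (V) with $w=\varepsilon\nu$ and with a maximizer $d$ of $\nu\cdot p(y)d$. Since $y$ is nearest to $z$, the resulting solution satisfies $\nu\cdot(y(t)-y)\le\Vert y(t)-y\Vert^2/(2r)$. Divide by $t$, let $t\to0$, and take a limit point $u\in\U$ of the averages of the input. This gives:
\begin{equation*}
\nu\cdot F(y,u,d)\le-\varepsilon,\qquad\forall d\in\D.
\end{equation*}
Every solution of \eqref{eq:sys} from $z$ with the constant input $u$ thus satisfies $\nu\cdot\dot x\le-\varepsilon+L(3r+Mt)$. Moreover:
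\begin{equation*}
\Vert x(t)-y\Vert\le\Vert z-y\Vert+\nu\cdot(x(t)-z)+\frac{M^2t^2}{2r}.
\end{equation*}
As $3Lr\le\varepsilon/4$, we obtain \eqref{eq:mbf} with $\sigma=\varepsilon/2$ and a small $T$ that does not depend on $z$.
\end{proof}

\section{Main Result} \label{sct:main}

A single controller can use an MBF by running the maneuver at its current estimate. Several agents cannot, because maneuvers at nearby points may be unrelated and a mixture of their components may be unsafe. They have to select exactly the same point $z$, and they have to start at the same time.

\begin{problem}
Each agent has a desired input signal, with values in $\U_i$, that is unknown to the others. Given an MBF, design for each agent a filter of its desired input that uses only $\hat x_i$ and does not depend on $\delta$. From the initial states in $\{h\ge\eta\}$, the filters should keep the state in $S$ for small $\delta$, and in an inflated set $S_\xi$ for larger $\delta$.
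\end{problem}

Our solution relies on the following property.

\begin{definition}
Agent $i$ is \emph{audible} at $x$ if $g_i(x)\U_i\not\subset p(x)\D$. A \emph{channel} is a triple $c=(i,v,\nu)$ formed by an agent $i$, called its owner, an input $v\in\U_i$, and a unit vector $\nu\in\R^n$. Its \emph{margin} is:
\begin{equation*}
\kappa_c(x)=\nu\cdot g_i(x)v-\max_{d\in\D}\,\nu\cdot p(x)d.
\end{equation*}
\end{definition}

By separation of convex sets, an agent is audible at $x$ if and only if it owns a channel with $\kappa_c(x)>0$. Write $u^c\in\U$ for the input with component $v$ for the owner and $0$ for the other agents. By symmetry of $\D$:
\begin{equation*}
\kappa_c(x)=\tfrac12\min_{d\in\D}\nu\cdot\big(F(x,u^c,d)-F(x,-u^c,-d)\big).
\end{equation*}
Hence $\kappa_c$ is $L$-Lipschitz and at most $M$. For all $d\in\D$ we also have:
\begin{equation}
\pm\,\nu\cdot\big(F(x,\pm u^c,d)-f(x)\big)\ge\kappa_c(x).
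\label{eq:gap}
\end{equation}

Channels are needed only where the inputs matter. We measure this by the authority of the team:
\begin{equation*}
\gamma(x)=\max_{u,u'\in\U}\Vert g(x)(u-u')\Vert.
\end{equation*}
Until the end of the proof of Theorem \ref{thm:main}, we fix an MBF $h$, a list of $J\ge1$ channels and $\kappa\in(0,M]$ such that:
\begin{equation}
x\in B,\ \ \gamma(x)\ge\sigma/2\implies\max_{c}\kappa_c(x)\ge\kappa,
\label{eq:channels}
\end{equation}
where the maximum is over the list. We define:
\begin{equation}
C=8(n+1)(J+8)\,M/\kappa.
\label{eq:C}
\end{equation}
In Section \ref{sct:known} we build a filter for a given error level, and in Section \ref{sct:unknown} we remove the need to know this level. Section \ref{sct:mask} treats systems with no audible agent.

\subsection{Errors of Known Size} \label{sct:known}

The filter protects a floor $\ell$ using a layer of width $\omega>0$, where:
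\begin{equation}
-\beta\le\ell,\quad \ell+\omega\le\eta,\quad \omega\le\min\Big\{\sigma T,\frac{\kappa}{4L}\Big\}.
\label{eq:layer}
\end{equation}
Its remaining parameters are:
\begin{gather*}
\mu=\frac{\omega}{J+8},\quad \tau=\frac{\mu}{M},\quad b=\frac{\tau}{n+1},\quad a=\frac{\kappa b}{8}=\frac{\omega}{C},\\
s=\ell+(J+5)\mu,\qquad P=\lceil (J+4)M/\sigma\rceil .
\end{gather*}
We will use the following consequences of these choices:
\begin{equation}
a\le\frac{\mu}{8(n+1)},\quad L(J+8)\mu\le\frac{\kappa}{4},\quad (P+1)\tau\le T.
\label{eq:sizes}
\end{equation}
Time is divided into \emph{slots} of length $\tau$, which are assigned to the $J$ channels in cyclic order. The state moves by at most $\mu$ during a slot. Each slot is divided into $n+1$ \emph{symbols} of length $b$.

Consider a slot of the channel $c=(i,v,\nu)$, and an agent that is not executing a maneuver. Let $y$ be its estimate at the start of the slot. The agent follows the rules below.

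\begin{enumerate}
\item \emph{Hold.} If $h(y)>s+2\mu$, it applies its desired input during the slot. Otherwise it \emph{holds}. A holding agent other than the owner applies $0$. A holding owner applies $-v$, unless it speaks.
\item \emph{Speak.} The owner \emph{speaks} if $h(y)\le s$ and $\kappa_c(y)\ge3\kappa/4$. It rounds $y$ to a nearest point $z$ of the grid $5a\Z^n$ and applies $+v$ during the first symbol. In the other $n$ symbols it applies $+v$ or $-v$ according to whether the corresponding coordinate of $z/(5a)$ is odd or even.
\item \emph{Listen.} An agent $j\neq i$ \emph{listens} if $h(y)\le s+\mu$ and $\kappa_c(y)\ge\kappa/2$. It reads the symbol on $[t,t+b]$ as the sign of:
\begin{equation}
\nu\cdot\big(\hat x_j(t+b)-\hat x_j(t)-bf(y)\big).
\label{eq:stat}
\end{equation}
If the first symbol is read as $+$, it lets $z$ be a grid point nearest to $y$ among those with the parities it has read.
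\item \emph{Maneuver.} An agent that obtained a point $z$ by rule 2 or 3 applies its component of $u^z$ during the next $P$ slots. It then returns to rule 1.
\end{enumerate}

Ties are broken in any fixed way, so the filter is defined for every estimate signal. Parities suffice because the listeners already know $z$ approximately, as in zero-error coding with side information \cite{wits76}. The three nested thresholds on $h$ ensure that everybody listens when someone speaks, and that everybody holds when someone listens.

\begin{lemma} \label{lem:agree}
Let $\delta\le a$, and suppose that no agent is executing a maneuver in the slot starting at $t_1$. If the owner does not speak, then no agent starts a maneuver at $t_1+\tau$. If it speaks, then all agents start the same maneuver $u^z$, and $\Vert z-x(t_1)\Vert\le\mu/2$.
\end{lemma}

\begin{proof}
Any two estimates differ by at most $2a\le\mu$. Their values of $h$ thus differ by at most $\mu$, and their margins by at most $L\mu\le\kappa/4$. It follows that all other agents listen if the owner speaks, and that all agents hold if some agent listens.

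Suppose that agent $j$ listens, with estimate $y$ at time $t_1$. The joint input during each symbol is then $\pm u^c$, and $\Vert x(t)-y\Vert\le2\mu$ throughout the slot. By \eqref{eq:gap} and \eqref{eq:sizes}, the product of \eqref{eq:stat} with the transmitted sign is at least:
\begin{equation*}
b\big(\kappa_c(y)-2L\mu\big)-2a\ge b\Big(\frac\kappa2-\frac\kappa8-\frac\kappa4\Big)>0.
\end{equation*}
Every listener therefore reads every symbol correctly. If the owner does not speak, the first symbol is $-$ for every listener, which proves the first claim.

If the owner speaks, each coordinate of its point $z$ is within $5a/2+2a<5a$ of that coordinate of any listener's estimate. Grid values of equal parity are $10a$ apart, so every listener recovers $z$. Finally, $\Vert z-x(t_1)\Vert\le(5\sqrt n/2+1)a\le\mu/2$.
\end{proof}

\begin{proposition} \label{prop:level}
Assume \eqref{eq:channels} and \eqref{eq:layer}. If $\delta\le\omega/C$ and $h(x(0))\ge\ell+\omega$, then $h(x(t))\ge\ell$ for as long as the agents apply the outputs of this filter, for all desired inputs and disturbances.
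\end{proposition}

\begin{proof}
By Lemma \ref{lem:agree} and induction on the slots, the agents always start and finish their maneuvers together. Let $t_0$ be either $0$ or the end of a maneuver, and suppose that:
\begin{equation}
h(x(t_0))\ge\ell+(J+4)\mu.
\label{eq:induct}
\end{equation}
This holds for $t_0=0$. Let $t_1\in[t_0,\infty]$ be the start of the next slot whose owner speaks.

We first show that $h(x(t))\ge\ell+4\mu$ on $[t_0,t_1)$. By \eqref{eq:induct}, this is true for $t\le t_0+J\tau$. Consider a time $t\in(t_0+J\tau,t_1)$ with $\ell<h(x(t))<\ell+4\mu$, so that $x(t)\in B$.

Suppose that $\gamma(x(t))\ge\sigma/2$. By \eqref{eq:channels}, some channel has $\kappa_c(x(t))\ge\kappa$. One of its slots started in $(t-J\tau,t]$, and the owner's estimate $y$ at that moment was within $(J+1)\mu$ of $x(t)$. Then $h(y)\le s$ and $\kappa_c(y)\ge3\kappa/4$, so the owner spoke. This contradicts $t<t_1$, and hence $\gamma(x(t))<\sigma/2$.

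Now compare the execution with the solution that starts from $x(t)$ under the maneuver $u^{x(t)}$ and the same disturbance. After a time $t'$ they differ by at most $\gamma(x(t))t'+o(t')$. By \eqref{eq:mbf}, the lower right derivative of $h(x(\cdot))$ at $t$ is at least $\sigma/2$. The Lipschitz function $h(x(\cdot))$ therefore cannot descend below $\ell+4\mu$ before $t_1$.

If $t_1=\infty$ we are done. Otherwise $h(x(t_1))\ge\ell+4\mu$, and $h\ge\ell+3\mu$ during the speaking slot. The common point $z$ is within $\mu/2$ of both $x(t_1)$ and the owner's estimate. Thus $\ell+7\mu/2\le h(z)\le s+\mu/2$, and $z\in B$.

The maneuver starts at $t_2=t_1+\tau$, with $\Vert x(t_2)-z\Vert\le3\mu/2$. By Gronwall's inequality and $e^{LT}<2$, the execution stays within $3\mu$ of the solution from $z$ with the same input and disturbance. Hence:
\begin{equation*}
h(x(t_2+t))\ge\ell+\mu/2+\sigma t,\qquad t\in[0,P\tau].
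\end{equation*}
Since $\sigma P\tau\ge(J+4)\mu$, the bound \eqref{eq:induct} holds again at the end of the maneuver. Each such cycle lasts at least one slot, so induction completes the proof.
\end{proof}

\subsection{Errors of Unknown Size} \label{sct:unknown}

If $\delta>\omega/C$, the agents may read different messages without noticing it. We do not try to detect this. Proposition \ref{prop:level} allows arbitrary desired inputs, so the output of a failing filter can serve as the desired input of a coarser filter placed further out.

\begin{theorem} \label{thm:main}
Let $h$ be an MBF, let \eqref{eq:channels} hold, and let $C$ be given by \eqref{eq:C}. Set $\bar\omega=\min\{\beta/2,\sigma T,\kappa/(4L)\}$, decrease $\eta$ so that $\eta<\bar\omega/2$, and define:
\begin{equation*}
\epsilon_1=\eta/C,\qquad \epsilon_2=\bar\omega/(2C).
\end{equation*}
There are filters, one for each agent, that use only the common clock and samples of that agent's estimate, and do not depend on $\delta$, with the following properties. For all desired inputs, all disturbances and all initial states with $h(x(0))\ge\eta$:
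\begin{enumerate}
\item if $\delta\le\epsilon_1$, then $x(t)\in S$ for all $t\ge0$.
\item if $\epsilon_1<\delta\le\epsilon_2$, then $x(t)\in S_\xi$ for all $t\ge0$, where $\xi=4C\delta-2\eta$.
\item agent $i$ applies its desired input at time $t$, unless $h(\hat x_i)\le\eta$ at some time in $[t-T,t]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each integer $j\ge0$ with $2^j\eta\le\bar\omega$, let filter $j$ be the filter of Section \ref{sct:known} with:
\begin{equation*}
\omega_j=2^j\eta,\qquad \ell_j=2\eta-2\omega_j.
\end{equation*}
Then $\ell_0=0$ and $\ell_j+\omega_j=\ell_{j-1}$ for $j\ge1$. All these pairs satisfy \eqref{eq:layer}. Each agent passes its desired input to filter $0$, passes the output of filter $j$ to filter $j+1$, and applies the output of the last filter.

Let $\delta\le\epsilon_2$, and let $k$ be the least index with $C\delta\le\omega_k$. Such an index exists because the largest width exceeds $\bar\omega/2$.

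We claim that no agent ever holds in a filter $j>k$. Otherwise there is a first sampling time $t^*$ at which this happens. Before $t^*$, these filters leave their inputs unchanged, so the outputs of filter $k$ are applied. Proposition \ref{prop:level} gives $h(x(t^*))\ge\ell_k$. Since $\delta\le\omega_k/C<\mu_j$, every agent has:
\begin{equation*}
h(\hat x_i(t^*))\ge\ell_k-\delta>\ell_j+\omega_j-\mu_j,\qquad\forall j>k.
\end{equation*}
The right-hand side is the threshold $s+2\mu$ of filter $j$, which is a contradiction.

Thus $h(x(t))\ge\ell_k$ for all $t$. If $\delta\le\epsilon_1$, then $k=0$ and item 1 follows. Otherwise $\omega_k<2C\delta$, which gives item 2. Finally, an agent departs from its desired input only during a slot that began with $h(\hat x_i)\le\eta$, or during the maneuver that follows it. Item 3 follows since $(P+1)\tau\le T$ in every filter.
\end{proof}

Combining this theorem with Lemma \ref{lem:converse} gives a necessary and sufficient condition for safety from private estimates.

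\begin{theorem} \label{thm:equiv}
Suppose that some agent is audible at every $x\in\Ob$ with $\gamma(x)>0$. The following are equivalent:
\begin{enumerate}
\item the specification is centrally safe.
\item there is an MBF $h$ such that $X_0\subset\{h>0\}$ and $S_\beta$ is a compact subset of $\Ob$.
\item the specification is privately safe.
\end{enumerate}
In particular, they are equivalent for every system with $\D=\{0\}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:converse} shows that 1 implies 2.

Assume 2, and decrease $\eta$ so that $h\ge\eta$ on $X_0$. The set $Z=\{x\in B:\gamma(x)\ge\sigma/4\}$ is compact, and at each of its points some channel has a positive margin. Hence there are finitely many channels and $\kappa\in(0,M]$ with $\max_c\kappa_c\ge\kappa$ on $Z$.

Let $\varepsilon=\min\{\sigma/4,\kappa/2\}$, and regard \eqref{eq:pert} as a system of the form \eqref{eq:sys} with disturbance $(d,w)$. Over a time $t\le T$, the signal $w$ moves a solution by at most $2\varepsilon t$. So $h$ is an MBF for this system, with $\sigma/2$ in place of $\sigma$. Every margin decreases by $\varepsilon$, so \eqref{eq:channels} holds with $\kappa/2$ in place of $\kappa$. Item 1 of Theorem \ref{thm:main}, with zero desired inputs, now gives 3 with $K=S$.

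Assume 3, and choose $\Delta>0$ with $(M+\varepsilon)\Delta\le\delta$. Feed every local controller the value $x(j\Delta)$ on $[j\Delta,(j+1)\Delta)$. This defines a strategy whose solutions are executions, which proves 1.

If $\D=\{0\}$, then $\gamma(x)>0$ implies $g_i(x)\U_i\ne\{0\}$ for some $i$, and that agent is audible.
\end{proof}

\subsection{Masked Agents} \label{sct:mask}

We now turn to systems in which no agent is audible. For $q\ge1$, we say that the disturbance \emph{masks any $q$ agents} if, for every $x\in\R^n$ and every set $I$ of at most $q$ agents:
\begin{equation}
\sum_{i\in I}g_i(x)\U_i\subset p(x)\D.
\label{eq:mask}
\end{equation}
For $q=1$, this says that no agent is audible at any state. The team as a whole may still be much stronger than the disturbance. The next theorem shows that it cannot use this strength to make a discontinuous decision.

\begin{theorem} \label{thm:mask}
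Suppose that the disturbance masks any $q$ agents. Fix any local controllers, any $\delta>0$, and any Lipschitz map $\phi:[0,1]^q\to\R^n$. Then there are executions with states $x_\theta$, $\theta\in[0,1]^q$, such that $x_\theta(0)=\phi(\theta)$ and $\theta\mapsto x_\theta(t)$ is Lipschitz continuous, uniformly for $t$ in bounded intervals.
\end{theorem}

\begin{proof}
We give each agent a quantized estimate. The quantizers are placed so that at most $q$ agents are close to changing their input at any $\theta$, and the disturbance cancels those agents.

Choose $\Delta,\lambda>0$ with $M\Delta+\sqrt n\,\lambda\le\delta$, and put $t_j=j\Delta$. On $[t_j,t_{j+1})$, the estimate of agent $i$ will be constant. Its $l$-th coordinate is obtained by rounding the $l$-th coordinate $x^l_\theta(t_j)$ down to the grid $o_{ijl}+\lambda\Z$. These estimates satisfy \eqref{eq:err} for any offsets $o_{ijl}$. To each offset we attach the closed set:
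\begin{equation*}
W_{ijl}=\{\theta\in[0,1]^q: x^l_\theta(t_j)\in o_{ijl}+\lambda\Z\},
\end{equation*}
which we call a wall of agent $i$. We construct the executions by induction on $j$, maintaining the following property.

(G) For $0\le r\le q+1$, the intersection of any $r$ walls with distinct indices has $\Hm^{q+1-r}$ measure zero.

For $r=0$ the intersection is the whole cube, and the statement is true. For $r=q+1$ it says that the intersection is empty.

Suppose that the executions have been defined up to $t_j$, that they are Lipschitz in $\theta$, and that the earlier walls satisfy (G). We use a consequence of Eilenberg's inequality \cite[2.10.25]{federer}: if $e\ge1$, $\Hm^{e}(E)=0$ and $\psi$ is a real Lipschitz function, then $\Hm^{e-1}(E\cap\psi^{-1}(o))=0$ for almost every $o\in\R$. Apply it with $\psi(\theta)=x^l_\theta(t_j)$ to each of the finitely many intersections of at most $q$ existing walls. Since a grid is countable, almost every choice of $o_{ijl}$ preserves (G). We choose the offsets for time $t_j$ one after another in this way.

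Let $\Theta_i$ be the union of the walls of agent $i$ up to and including time $t_j$. These sets are compact, and by (G) no point lies in $q+1$ of them. Hence there is $\varrho>0$ such that no point is at distance less than $\varrho$ from $q+1$ of them. Define:
\begin{equation*}
\chi_i(\theta)=\min\{1,\dist(\theta,\Theta_i)/\varrho\},
\end{equation*}
with $\chi_i=1$ if $\Theta_i$ is empty. For each $\theta$, at most $q$ of these numbers differ from $1$.

By causality, the estimates chosen so far determine the input $u_i^\theta$ of agent $i$ on $[t_j,t_{j+1})$. We extend $x_\theta$ to this interval by solving:
\begin{equation}
\dot x_\theta=f(x_\theta)+\sum_{i=1}^N g_i(x_\theta)\,\chi_i(\theta)u_i^\theta(t).
\label{eq:masked}
\end{equation}
By symmetry and convexity of the $\U_i$ and by \eqref{eq:mask}:
\begin{equation*}
-\sum_{i=1}^N(1-\chi_i(\theta))\,g_i(x_\theta)u_i^\theta\in p(x_\theta)\D.
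\end{equation*}
Filippov's selection lemma provides a measurable $d$ for which $p(x_\theta)d$ equals this vector. So $x_\theta$ solves \eqref{eq:sys} with the inputs $u_i^\theta$ that the controllers actually produce.

It remains to check the dependence on $\theta$. If the segment from $\theta$ to $\theta'$ misses $\Theta_i$, then all estimates of agent $i$ are constant along it, and $u_i^\theta=u_i^{\theta'}$. If the segment meets $\Theta_i$, then $\chi_i(\theta)+\chi_i(\theta')\le\Vert\theta-\theta'\Vert/\varrho$. In both cases:
\begin{equation*}
\Vert\chi_i(\theta)u_i^\theta(t)-\chi_i(\theta')u_i^{\theta'}(t)\Vert\le\frac{\Vert\theta-\theta'\Vert}{\varrho}\max_{v\in\U_i}\Vert v\Vert.
\end{equation*}
Gronwall's inequality, applied to \eqref{eq:masked}, shows that $x_\theta(t)$ is Lipschitz in $\theta$, uniformly for $t\le t_{j+1}$.
\end{proof}

\begin{remark}
If $q\ge n$, we may let $\phi$ parametrize a cube containing $X_0$. Safety then requires safe trajectories of \eqref{eq:sys} that depend continuously on the initial state over all of $X_0$. The parameter $q$ plays a role similar to the number of faults per round in the lower bound for set agreement \cite{chaudhuri}. Here no agent is faulty and all estimates are accurate.
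\end{remark}

\subsection{Extensions}

Without disturbances, and with a uniformly audible team, the tolerable private error is proportional to the perturbation that a central controller tolerates. The constant does not depend on the shape or the regularity of the safe set.

\begin{corollary} \label{crl:linear}
Let $\D=\{0\}$, and suppose that $J$ channels satisfy $\max_c\kappa_c\ge\kappa>0$ on $\R^n$. Suppose that a strategy keeps all solutions of \eqref{eq:pert} from $X_0$ in a compact set $K$, for some $\varepsilon>0$. Then there are local controllers that keep all executions of \eqref{eq:sys} from $X_0$ within distance $\varepsilon/(3L)$ of $K$, whenever:
\begin{equation*}
\delta\le\frac{\min\{\varepsilon,3\kappa\}}{12LC}.
\end{equation*}
\end{corollary}

\begin{proof}
Define $R$, $h$, $\eta$ and $\beta$ as in the proof of Lemma \ref{lem:converse}, now with $r=\varepsilon/(6L)$. Given $z\in B$, with nearest point $y$ and direction $\nu$, apply (V) with $w=\varepsilon\nu$. This gives an input $u^z$ and a solution $y(t)\in R$. Let $x(t)$ solve \eqref{eq:sys} from $z$ with the same input, and put $e(t)=\Vert x(t)-y(t)\Vert$. For $t\le r/\varepsilon$ we have:
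\begin{equation*}
e(t)\le e(0)-\varepsilon t+L\int_0^te(t')\,dt'.
\end{equation*}
Since $Le(0)\le\varepsilon/2$, comparison with $\dot m=Lm-\varepsilon$ gives $e(t)\le e(0)-\varepsilon t/2$. So $h$ is an MBF with $\sigma=\varepsilon/2$ and $T=1/(6L)$. Proposition \ref{prop:level}, with $\ell=0$ and $\omega=\min\{\varepsilon,3\kappa\}/(12L)$, yields $\dist(x(t),R)\le2r$.
\end{proof}

The next example shows that the linear growth of $\xi$ in Theorem \ref{thm:main} cannot be improved, apart from its constant. It also shows that the initial margin $\eta$ cannot be removed.

\noindent\textbf{Example 1:} Let $\dot x_1=u_1+u_2$ and $\dot x_2=1$, with $|u_i|\le1$. The function $h=(|x_1|-x_2)/\sqrt2$ is an MBF, and both agents are audible. The initial states $(\pm\delta/2,\ \delta/2-\sqrt2\eta)$ both have $h=\eta$.

Under a common input, the two solutions remain at distance $\delta$. Their midpoint, sampled and held fast enough, is a valid estimate for both. With this estimate, any controllers do apply a common input to the two solutions. If one of the solutions reaches $x_1=0$, then $h\le\eta-\delta/(2\sqrt2)$ at that time. If neither does, then $|x_1|\le\delta$ forever and $h\to-\infty$. Thus no controllers achieve $\xi<\delta/(2\sqrt2)-\eta$.

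\section{Comparison to R-CBFs} \label{sct:comparison}

An R-CBF controller $k$ is itself usable with private estimates. If agent $i$ applies the $i$-th component of $k(\hat x_i)$, then on compact sets the joint input is close to $k(x)$, and the term $\rho$ in \eqref{eq:rcbf} absorbs the difference. When such a controller exists, it has clear advantages over our filter. It needs neither memory nor a clock, it protects all initial states in $S$, and it makes $S$ asymptotically stable \cite{rcbf}. Our results concern the specifications for which it does not exist.

We compare the two on agents that push a common load:
\begin{equation}
\dot x=f(x)+g_0(x)(u_1+\dots+u_N+d),
\label{eq:load}
\end{equation}
where $u_i,d\in\R^m$, $\Vert u_i\Vert\le\bar u_i$ and $\Vert d\Vert\le\bar d$. This is the actuation error model of \cite{rcbf}, with the input divided among the agents. We write $\bar u=\sum_i\bar u_i$.

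\noindent\textbf{Example 2:} Let $\bar d<\bar u$, and put $A=\bar u+\bar d+1$ and $\zeta=\bar u-\bar d$. Let $e_1$ be the first coordinate vector of $\R^m$. Consider:
\begin{equation*}
\dot x_1=-f_1(x_1)+e_1\cdot\Big(\sum_iu_i+d\Big),\qquad \dot x_2=f_2(x_2).
\end{equation*}
The function $f_1$ is odd, vanishes on $[0,2A]$, equals $A$ beyond $2A+1$, and is affine in between. The function $f_2$ is $3-x_2$ saturated to $[-1,1]$. These choices keep the solutions bounded. The specification is:
\begin{equation*}
X_0=[-A,A]\times\{0\},\qquad \Ob=\R^2\setminus\{(0,1)\}.
\end{equation*}

This specification is centrally safe. Let all agents apply $\bar u_ie_1$ if $x_1(0)\ge0$, and $-\bar u_ie_1$ otherwise. For $\varepsilon=\min\{\zeta,1\}/2$, the solutions of \eqref{eq:pert} are uniformly bounded. They satisfy $x_2\le1/2$ for $t\le1/3$, and $|x_1|\ge\zeta/6$ for $t\ge1/3$. Agents that know the state exactly can implement this rule without communicating.

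With $w=0$, every solution has $x_2(1)=1$. Solutions from the right end of $X_0$ have $x_1(1)\ge1$, and solutions from the left end have $x_1(1)\le-1$. So any family of solutions that depends continuously on the initial state hits the obstacle $(0,1)$. This rules out every locally Lipschitz feedback, including those obtained from the R-CBF quadratic program, even for $\delta=0$.

If $\bar d<\max_i\bar u_i$, the specification is nevertheless privately safe, by Theorem \ref{thm:equiv}. If $\bar d\ge\max_i\bar u_i$, Theorem \ref{thm:mask} applies with $q=1$. Then, for every $\delta>0$ and all local controllers, some execution hits the obstacle, although agents with $\delta=0$ avoid it by a fixed distance.

The example leads to a complete answer for this class of systems.

\begin{theorem} \label{thm:window}
Fix $m\ge1$, bounds $\bar u_1,\dots,\bar u_N>0$, and $\bar d\ge0$. There is a system of the form \eqref{eq:load} with a specification that is centrally safe but not privately safe if and only if:
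\begin{equation}
\max_i\bar u_i\ \le\ \bar d\ <\ \sum_i\bar u_i.
\label{eq:window}
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:window} holds, Example 2 provides the system. If $\bar d<\max_i\bar u_i$, the strongest agent is audible wherever $g_0(x)\ne0$, and Theorem \ref{thm:equiv} applies.

It remains to consider a centrally safe specification with $\bar d\ge\bar u$. We show that a smooth barrier exists in this case. Take $h$ from Lemma \ref{lem:converse}, with $h\ge\eta$ on $X_0$, and define:
\begin{equation*}
H(x,\pi)=\pi\cdot f(x)-(\bar d-\bar u)\Vert g_0(x)^\top\pi\Vert.
\end{equation*}
This is $\max_u\min_d\pi\cdot F(x,u,d)$. Let $z\in B$ be a point where $h$ is differentiable. Using the worst constant disturbance in \eqref{eq:mbf} and letting $t\to0$, we get $H(z,\nabla h(z))\ge\sigma$.

Let $\tilde h$ be a mollification of $h$ at radius $r\le\eta/4$. The set $\tilde S=\{\tilde h\ge\eta/2\}$ contains $X_0$ and is a compact subset of $S$. The $r$-ball around any point of $\{\tilde h=\eta/2\}$ lies in $B$. The function $H$ is concave in $\pi$, and it is Lipschitz in $x$ uniformly for $\Vert\pi\Vert\le1$. For small $r$, Jensen's inequality therefore gives $H(x,\nabla\tilde h(x))\ge3\sigma/4$ on $\{\tilde h=\eta/2\}$.

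Decrease $r$ so that $\bar ur\le\sigma/4$. Put $\psi=g_0^\top\nabla\tilde h$ and:
\begin{equation*}
k_i(x)=\frac{\bar u_i\,\psi(x)}{\max\{\Vert\psi(x)\Vert,r\}}.
\end{equation*}
These maps are Lipschitz and satisfy $\psi\cdot k_i\ge\bar u_i(\Vert\psi\Vert-r)$. With $u_i=k_i(x)$, the derivative of $\tilde h$ is thus at least $\sigma/2$ on $\{\tilde h=\eta/2\}$, for all $d$. With $u_i=k_i(\hat x_i)$ and small $\delta$ and $\varepsilon$, it remains positive along \eqref{eq:pert} on a neighborhood of this compact level set. Hence $\tilde S$ is invariant, and the specification is privately safe.
\end{proof}

Below the interval \eqref{eq:window}, one agent can announce a decision through the plant. Above it, continuous controllers of the R-CBF kind enforce everything that a central controller can. Inside it, a central controller can enforce a discontinuous decision that the agents have no way to agree on.

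\section{Conclusion}

We studied safety for deterministic agents that share a model and a clock, but not a state estimate. When some agent is audible wherever the inputs have an effect, they can enforce every centrally safe specification, using filters that do not require a bound on the estimation error. When no agent is audible anywhere, arbitrarily small errors bring back a topological obstruction faced by continuous feedback. We have not characterized the systems that are audible only in part of the region where the inputs act, and the constant $C$ is not optimized. Unsynchronized clocks and randomized controllers are also left open.

\end{document}
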